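# Forward Reachability and the Least Failure Probability of Controllers with Bounded Volume Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inevitable forward reachable tube (FRT) is defined by a differential game in which time and information run backward. In this article, we show that the discounted value of this game measures a limit on causal control. We consider bounded Lipschitz dynamics with a convex control set and Isaacs' condition, over a finite horizon. The initial state is random, and the disturbance signal is chosen without knowledge of it. Controllers are Lipschitz and may have a randomly initialized memory. First, if the closed loop expands volume at a rate of at most $\gamma$, its worst-case peak density dominates the FRT value function with discount factor $\gamma$. Next, we bound the least failure probability of such controllers from both sides. Up to a factor $e^{o(\gamma)}$, it equals the supremum of the value function over the finite-horizon overlap of the FRT with the backward reachable tube of the failure set. This equality needs a continuity condition, which holds for all but countably many inflations of the two sets. The matching controller has $n+1$ internal states, and only its expansion rate, not its gain, is limited. Finally, for smooth control-affine systems without disturbance that satisfy a transversality condition, static feedback of gain $O(\gamma)$ gives the corresponding upper bound for small obstacles. With disturbance, memory can be necessary.

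## 1 Introduction

A control barrier function (CBF) certifies safety from every state of a set [1]. Sometimes no Lipschitz controller offers such a guarantee, although each initial state could be saved on its own. A vehicle that can pass an obstacle on either side is the usual example: some intermediate initial condition produces a late decision [2]. The useful question is then how unlikely a failure can be made.

Choi, Lee, Li, How, Sreenath, Herbert and Tomlin [3] relate CBFs to the inevitable FRT of an initial set, extending a notion of Mitchell [4]. They show that smooth robust control invariant sets containing the initial set also contain this tube. They describe the tube as the positivity set of a value function $V_\gamma$, whose discount factor $\gamma$ is the decay rate in the barrier constraint. Their game has an unusual information pattern. It is played backward, so the players react to what is physically the future.

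This article asks: *do the values of this time-reversed game measure anything that a causal controller can achieve?*

They do, when the target function is read as an initial probability density and $\gamma$ as a bound on the divergence of the closed loop. Let $T^-(x)$ be the optimal time in the backward game from $x$ to the initial set. Let $T^+(x)$ be the optimal time in the ordinary safety game from $x$ to the failure set. For a horizon $H$, put $\Omega=\{T^-+T^+<H\}$. Under Assumption 1 and Condition 1 below, the least worst-case failure probability $\mathcal R(\gamma)$ satisfies

$$
\lim_{\gamma\to\infty}-\frac1\gamma\log\mathcal R(\gamma)
=\lim_{\gamma\to\infty}-\frac1\gamma\log\sup_{\Omega}V_\gamma
=\inf_{\Omega}T^- . \tag{1}
$$

Here the disturbance is a signal fixed in advance, and any internal state of the controller starts from the uniform distribution on a compact manifold.

The contributions are the following.

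1. We prove that $V_\gamma$ is a lower bound on the peak closed-loop density (Theorem 1), and obtain an exponential lower bound on the failure probability (Theorem 2(a)). Both apply to every Lipschitz state feedback, including Lipschitz CBF filters and neural policies.
2. We construct a causal dynamic controller that matches the lower bound, up to an arbitrarily small inflation of the sets (Theorem 2(b)). It works in every dimension and needs no controllability assumption.
3. We show that static feedback suffices for small obstacles in a class of disturbance-free systems (Theorem 3), and that it does not suffice in general (Proposition 1).

Section 2 introduces the tubes and the controllers. Section 3 treats densities, and Section 4 treats failure probabilities. Section 5 compares the results with earlier work, and Section 6 concludes. The longer proofs are in the Appendix.

*Notation:* $|\cdot|$ is the Euclidean norm, or the volume of a set. $\|h\|$ is the supremum norm, and $B_r(x)$ is an open ball. For an open set $E$, we write $E_\delta=\{x:\operatorname{dist}(x,E)<\delta\}$ and $E_0=E$. An infimum of times over the empty set is $\infty$, and a supremum of nonnegative values over it is $0$.

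## 2 Background

### 2.1 Reachable tubes and their value functions

We consider the system

$$
\dot x=f(x,u,d),\qquad x\in\mathbb R^n,\quad u\in U,\quad d\in D. \tag{2}
$$

**Assumption 1.** The sets $U$ and $D$ are compact subsets of Euclidean spaces, and $U$ is convex. The map $f$ is uniformly continuous. For some $M,L>0$,

$$
|f|\le M,\qquad |f(x,u,d)-f(x',u',d)|\le L(|x-x'|+|u-u'|).
$$

Isaacs' condition holds: $\min_u\max_d\,p\cdot f=\max_d\min_u\,p\cdot f$ for all $x,p$.

Isaacs' condition is automatic when $f=f_1(x,u)+f_2(x,d)$.

To treat both directions of time together, let $F\in\{f,-f\}$. For a measurable control $u$ and a non-anticipative disturbance strategy $\xi$, let $y$ solve $\dot y=F(y,u,\xi[u])$ with $y(0)=x$.

**Definition 1 (Capture time).** For an open set $E$, $T[F,E](x)$ is the infimum of the times $t\ge0$ with the following property: there are a strategy $\xi$ and a compact set $K\subset E$ such that, for every $u$, the trajectory $y$ meets $K$ during $[0,t]$.

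For $\lambda>0$ and a bounded Lipschitz function $h\ge0$ with $\{h>0\}=E$, define

$$
V[F,h,\lambda](x)=\sup_\xi\,\inf_u\,\sup_{s\ge0}\,e^{-\lambda s}h(y(s)). \tag{3}
$$

This function takes values in $[0,\|h\|]$. It is uniformly continuous by Gronwall's inequality and the discount. By [3, Theorem 3], applied to the dynamics $-F$, it is a viscosity solution of

$$
\min\Big\{V-h,\ \lambda V-\min_u\max_d\nabla V\cdot F(x,u,d)\Big\}=0. \tag{4}
$$

**Lemma 1.** Write $V$ for (3) and $T=T[F,E]$. Then $V(x)\le\|h\|e^{-\lambda T(x)}$. If $t>T(x)$, then $V(x)\ge ce^{-\lambda t}$ for some $c>0$ independent of $\lambda$.

*Proof.* Suppose $V(x)>\eta>\|h\|e^{-\lambda t}$. Some strategy forces $e^{-\lambda s}h(y(s))\ge\eta$ at some time $s$, and necessarily $s<t$. It therefore forces a visit to the compact set $\{h\ge\eta\}\cap\overline{B_{Mt}(x)}$, so $T(x)\le t$. This proves the first claim. For the second, take $c=\min_Kh$, with $K$ as in Definition 1. ∎

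Fix a bounded open initial set $C$, a nonempty open failure set $O$, and a horizon $H>0$. Let $\rho$ be a Lipschitz probability density with $\{\rho>0\}=C$. Put

$$
T^-=T[-f,C],\qquad T^+=T[f,O],\qquad V_\gamma=V[-f,\rho,\gamma].
$$

Thus $V_\gamma$ is the FRT value function of [3] with target function $\rho$. Following [3, Lemma 4], we identify tubes with positivity sets of value functions. By Lemma 1, the FRT and the inevitable backward reachable tube (BRT) are

$$
\mathrm{FRT}(C)=\{T^-<\infty\},\qquad \mathrm{BRT}(O)=\{T^+<\infty\}.
$$

### 2.2 Controllers, expansion rate and risk

A *controller* consists of a compact Riemannian manifold $Z$ without boundary and bounded Lipschitz maps

$$
u=\kappa(x,z)\in U,\qquad \dot z=G(x,z)\in T_zZ.
$$

It is *static* if $Z$ is a point. The closed-loop state is $q=(x,z)$, and its vector field is $b(q,d)=(f(x,\kappa(q),d),G(q))$. Let $\mu$ be the product of Lebesgue measure and the normalized volume on $Z$.

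**Definition 2 (Expansion rate).** The class $\mathcal K_\gamma$ consists of the controllers with $\operatorname{div}b(\cdot,d)\le\gamma$ almost everywhere, for every $d\in D$.

We take $\gamma\ge nL$, so that $\mathcal K_\gamma$ contains the constant controls. A static feedback with Lipschitz constant $K$ belongs to $\mathcal K_\gamma$ for $\gamma=nL(1+K)$.

The initial state $q(0)$ has law $\rho(x)\,d\mu$. In particular, the memory is not reset to a chosen value.

**Definition 3 (Risk).** The *risk* of a controller is

$$
\sup_{d(\cdot)}\ \mathbb P\big(x(t)\in O\text{ for some }t\in[0,H]\big),
$$

where $d(\cdot)$ ranges over deterministic measurable signals. Its infimum over $\mathcal K_\gamma$ is denoted by $\mathcal R(\gamma)$.

For each signal $d$, the closed-loop flow $\Phi^d_t$ is a bi-Lipschitz homeomorphism. Liouville's formula for Lipschitz fields [5] gives the density $\rho^d_t$ of $q(t)$:

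$$
\rho^d_t(\Phi^d_tq)=\rho(x)\exp\Big(-\int_0^t\operatorname{div}b(\Phi^d_sq,d(s))\,ds\Big) \tag{5}
$$

for almost every $q=(x,z)$.

## 3 FRT Value Function and State Density

Formula (5) has the same structure as the cost in (3). Going back along a trajectory for a time $t$ discounts the initial density by a factor no smaller than $e^{-\gamma t}$.

**Theorem 1 (Density bound).** Let Assumption 1 hold, and fix $\gamma$ and $\varepsilon>0$. There are finitely many times $t_i\ge0$ and disturbance signals $d_i$ such that every controller in $\mathcal K_\gamma$ satisfies

$$
\max_i\rho^{d_i}_{t_i}(x,z)\ \ge\ V_\gamma(x)-\varepsilon\qquad\text{for almost every }(x,z).
$$

*Proof.* See Appendix 7.2. ∎

The signals $d_i$ are ordinary functions of time and do not depend on the controller. The backward strategy only identifies which of them brings probability to a given state. This explains why reversed causality yields a valid lower bound. It does not show that the bound can be approached, since the control player of the backward game also uses future information.

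## 4 Forward Reachability and the Least Risk

### 4.1 The optimal exponent

For $\delta\ge0$, let $T^-_\delta=T[-f,C_\delta]$ and $T^+_\delta=T[f,O_\delta]$. Define

$$
\theta_\delta=\inf\{T^-_\delta(x):\ T^-_\delta(x)+T^+_\delta(x)<H\},\qquad \theta=\theta_0 .
$$

The function $\delta\mapsto\theta_\delta$ is nonincreasing, with values in $[0,H)\cup\{\infty\}$.

**Theorem 2 (Two-sided risk bound).** Let Assumption 1 hold.

**(a)** For every finite $a>\theta$, there is $c>0$ such that $\mathcal R(\gamma)\ge ce^{-\gamma a}$ for all $\gamma\ge nL$.

**(b)** For every $\delta>0$ and $0<a<\theta_\delta$, there is $c'$ such that $\mathcal R(\gamma)\le c'e^{-\gamma a}$ for all large $\gamma$. If $\theta_\delta=\infty$, then $\mathcal R(\gamma)=0$ for all large $\gamma$. In both cases, controllers with $Z=S^n\times S^1$ suffice.

*Proof.* See Appendices 7.3 and 7.4. ∎

The two bounds meet under the following condition.

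**Condition 1 (Continuity under inflation).** $\theta_\delta\to\theta$ as $\delta\downarrow0$.

**Corollary 1.** Under Assumption 1 and Condition 1, identity (1) holds. For any $C$, $O$ and $H$, the pair $(C_\delta,O_\delta)$ satisfies Condition 1 for all but countably many $\delta\ge0$.

*Proof.* Theorem 2 shows that the first limit in (1) is $\theta$. Lemma 1 shows the same for the second. Since $(E_\delta)_{\delta'}=E_{\delta+\delta'}$, Condition 1 for $(C_\delta,O_\delta)$ is right-continuity of a monotone function at $\delta$. This fails at no more than countably many points. ∎

As $H$ grows, $\Omega$ increases to $\mathrm{FRT}(C)\cap\mathrm{BRT}(O)$. Hence any overlap of the two tubes gives $\mathcal R(\gamma)>0$ for every $\gamma$, once the horizon is long enough. If the tubes of slightly inflated sets are disjoint, then for each horizon the risk can be made arbitrarily small at one fixed expansion rate.

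### 4.2 A causal controller for the backward game

The controller of Theorem 2(b) has a clock $\varphi$ and a register $\zeta$ on the unit sphere $S^n$. The plant state is encoded as a point $e(x)$ near the north pole. At regular intervals, the register is driven rapidly away from $e(x)$ and toward $-e(x)$.

A typical trajectory soon reaches the southern hemisphere. There the register is an observer: it stores the most recent sample of $x$. The controller uses that sample to play the ordinary safety game.

A rare trajectory stays near the north pole for a long time. Along it, the register is an observer in reversed time, so it holds the *next* sample of $x$. No causality is violated, because a register with the wrong content is expelled from the polar region at the next sampling. The controller uses this content to play the backward game.

Consequently, apart from an event of arbitrarily small probability, a trajectory fails only if its register stays north for a time of at least $\theta_\delta$. Volume expands there at almost the full rate $\gamma$, which gives the bound.

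### 4.3 Static feedback

Suppose there is no disturbance, $f=f_0(x)+g(x)u$ with $f_0$ and $g$ smooth, and $U$ has nonempty interior.

**Condition 2 (Transversality).** Along every smooth trajectory with nowhere vanishing velocity, at almost every time, some column of $g$ is not a multiple of the velocity.

This holds whenever $g$ has rank at least two everywhere. It also holds for the double integrator with clipped speed, $\dot p=\sigma(v)$, $\dot v=u$, where $\sigma$ vanishes only at $0$. There the exceptional times have $v=0$ and $\dot v\ne0$, so they are isolated.

**Theorem 3 (Small obstacles).** In this setting, let Assumption 1 and Condition 2 hold. Let $T^-(x^*)<H$, $\delta>0$ and $0<a<T^-_\delta(x^*)$. There are $r,c>0$ such that, for $O=B_r(x^*)$ and all large $\gamma$, some static feedback in $\mathcal K_\gamma$ has Lipschitz constant at most $c\gamma$ and risk at most $ce^{-\gamma a}$.

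*Proof.* See Appendix 7.5. ∎

For these obstacles $\theta\le T^-(x^*)$, so Theorem 2(a) excludes every exponent larger than $T^-(x^*)$. Suppose that $T^-_\delta(x^*)\to T^-(x^*)$ as $\delta\downarrow0$. Then, as $r\to0$, the best exponent for avoiding $B_r(x^*)$ by static feedback tends to the decay exponent of the single number $V_\gamma(x^*)$.

### 4.4 Example: passing a road divider

Consider

$$
\dot p=1,\qquad \dot y=u+\alpha(p)d,\qquad |u|\le1,\quad |d|\le1,
$$

with $O=(5,\infty)\times(-1,1)$ and $H=7$.

**(a) Steady wind.** Let $\alpha\equiv1/2$ and $C=(-1,0)\times(-2,2)$. The control can guarantee a lateral speed of $1/2$, and the strategy $d=-u$ allows no more. Hence

$$
\mathrm{FRT}(C)=C\cup\{p\ge0,\ |y|<2-p/2\},
$$

$$
\mathrm{BRT}(O)=O\cup\{p\le5,\ |y|<(p-3)/2\}.
$$

The initial set lies in the viability kernel, as required in [3, Assumption 3]. Nevertheless, the tubes overlap over $3<p<4$. On the overlap, $T^-=p$ and $T^+=5-p$, so $\theta=3$. Enlarging both rectangles by $\delta$ gives $\theta_\delta\ge3-4\delta$. By Corollary 1,

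$$
\mathcal R(\gamma)=e^{-3\gamma+o(\gamma)}.
$$

Here the static feedback $u=\max\{-1,\min\{1,\gamma y\}\}$ attains the exponent. A failing trajectory must remain in $|y|<1/\gamma$ until $p=3$. For each signal $d$ and each initial $p$, the initial values of $y$ that do so form a set of length at most $(2/\gamma)e^{-3\gamma}$.

**(b) A gust.** Let $C=(-1,0)\times(-1,1)$. Let $\alpha\ge0$ be Lipschitz and supported in $[2,3]$, with $\int\alpha=7$.

**Proposition 1 (Memory can be necessary).** In case (b), $\mathcal R(\gamma)=0$ for all large $\gamma$. However, every static feedback in $\mathcal K_\gamma$ has risk at least $ce^{-7\gamma}$, where $c>0$ depends only on $\rho$.

*Proof.* Take $\delta=1/4$. From a state with $p\le3$, the control can wait until $p=3$ and then steer away from $y=0$, avoiding $O_\delta$. Thus $\mathrm{BRT}(O_\delta)\subset\{p>3\}$. Symmetrically, $\mathrm{FRT}(C_\delta)\subset\{p<2\}$. So $\theta_\delta=\infty$, and Theorem 2(b) applies.

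Now fix a static feedback, and follow the trajectory through $(6,0)$ back to $p=-1/2$ under a constant disturbance $d$. The control contributes at most $6.5$ to the lateral displacement, and the gust contributes $7d$. By continuity, some $d\in[-1,1]$ gives a trajectory $y^*(p)$ with $y^*(-1/2)=y^*(6)=0$.

Since $\partial\kappa/\partial y\le\gamma$, lateral distances grow by a factor of at most $e^{7\gamma}$. Under this disturbance, every initial state with $|p+1/2|\le1/4$ and $|y-y^*(p)|\le e^{-7\gamma}/4$ therefore fails. These states have area $e^{-7\gamma}/4$. They lie in $[-3/4,-1/4]\times[-1/2,1/2]$, where $\rho$ has a positive minimum. ∎

## 5 Discussion

The closest work is [3]. Its containment theorem rules out a smooth invariant set between the initial and constraint sets when the FRT meets the BRT. Other obstructions to continuous safe feedback and to CBFs are topological [2, 6, 7]. These results concern exact safety and do not estimate the least probability of a violation. Quantitative gain requirements are studied in [8], for local stabilization.

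The impossibility of making a continuous decision in bounded time is known as metastability, or Buridan's principle [9, 10]. The exponential failure law of a flip-flop is classical [11], and example (a) is a version of it. Theorem 2 identifies the available decision time for a general plant with disturbance, optimized over controllers. We know of no earlier result that does so.

Several tools are borrowed. Densities and divergence enter control analysis in [12], and [13] uses volume distortion to bound the endpoint mass of a given flow. The sampled strategies of Appendix 7.1 adapt the extremal and proximal aiming methods of [14, 15]. Bounded solutions of unstable dynamics depend on future inputs, which is the principle of stable inversion [16]. The new step is to make one register serve both directions of time, so that a causal controller plays the FRT game on its undecided trajectories.

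The model has limits. The lower bound does not cover controllers with resets or jumps, such as hybrid feedback [17]. The upper bound concerns a finite horizon and disturbances that do not observe the random state. The output map in Theorem 2(b) can be very steep, because it depends only on the memory and so does not contribute to the divergence. Under a bound on the full Lipschitz constant, Theorem 2(a) still gives a lower bound, but we do not claim that it is sharp.

## 6 Conclusions

The discount factor in forward reachability can be read as a rate of volume expansion. With this reading, the FRT value function bounds the closed-loop density. Under a continuity condition, its values on the overlap with the BRT give the optimal failure exponent, and the reversed information pattern of the FRT game is the one that determines this exponent. Finding the optimal exponent of static feedback for general obstacles remains open.

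## 7 Appendix

### 7.1 Sampled strategies

Let $V=V[F,h,\lambda]$. For $\sigma>0$, consider the sup- and inf-convolutions

$$
W^\sharp(x)=\max_{x'}\Big\{V(x')-\frac{|x-x'|^2}{2\sigma}\Big\},\qquad
W^\flat(x)=\min_{x'}\Big\{V(x')+\frac{|x-x'|^2}{2\sigma}\Big\}.
$$

Both are Lipschitz, and $0\le W^\flat\le V\le W^\sharp\le\|h\|$. In either formula, an optimizer $x'$ satisfies $|x-x'|^2/(2\sigma)\le|V(x)-V(x')|$. Since $V$ is bounded and uniformly continuous, $|x-x'|$, $|x-x'|^2/\sigma$ and $V-W^\flat$ tend to zero uniformly as $\sigma\to0$.

For $W^\sharp$, the vector $p=(x'-x)/\sigma$ is a supergradient of $V$ at $x'$, and

$$
W^\sharp(x+v)\ge W^\sharp(x)+p\cdot v-|v|^2/(2\sigma). \tag{6}
$$

For $W^\flat$, the vector $p=(x-x')/\sigma$ is a subgradient of $V$ at $x'$, and

$$
W^\flat(x+v)\le W^\flat(x)+p\cdot v+|v|^2/(2\sigma). \tag{7}
$$

For fixed $\sigma$, these vectors $p$ are bounded. Replacing $x'$ by $x$ in $p\cdot F$ changes it by at most $L|x-x'|^2/\sigma$.

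**Lemma 2 (Pursuit).** For every $\varepsilon>0$, there are $\tau>0$, an integer $N$, and a map $j:\mathbb R^n\to D$ with finite range, with the following property. If $\dot y=F(y,u,d)$, where $u$ is any measurable control and $d=j(y(i\tau))$ on each $[i\tau,(i+1)\tau)$, then

$$
\max_{0\le i\le N}e^{-\lambda i\tau}h(y(i\tau))\ge V(y(0))-\varepsilon .
$$

*Proof.* Put $\omega=\varepsilon/(1+3/\lambda)$ and $W=W^\sharp$. Choose $\sigma$ so that $\operatorname{Lip}(h)|x-x'|\le\omega$ and $L|x-x'|^2/\sigma\le\omega$ for all $x$.

Suppose $W(x)>h(x)+\omega$. Then $V(x')\ge W(x)>h(x')$. The subsolution property in (4) and Isaacs' condition give

$$
\max_d\min_u\,p\cdot F(x',u,d)\ge\lambda V(x')\ge\lambda W(x).
$$

By uniform continuity of $F$, a fixed finite subset of $D$ therefore contains a point $j(x)$ with

$$
\min_u\,p\cdot F(x,u,j(x))\ge\lambda W(x)-2\omega .
$$

At all other $x$, let $j(x)$ be any point of that subset.

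Write $y_i=y(i\tau)$. If $W(y_i)>h(y_i)+\omega$, then (6) gives

$$
W(y_{i+1})\ge(1+\lambda\tau)W(y_i)-2\omega\tau-O(\tau^2)\ge e^{\lambda\tau}W(y_i)-3\omega\tau
$$

for small $\tau$, uniformly in $y_i$ and $u$.

Choose $N$ with $e^{-\lambda N\tau}\|h\|\le\omega$. Let $i$ be the first index with $W(y_i)\le h(y_i)+\omega$, or $i=N$ if there is no earlier one. In both cases,

$$
e^{-\lambda i\tau}h(y_i)+\omega\ \ge\ e^{-\lambda i\tau}W(y_i)\ \ge\ W(y_0)-3\omega\sum_{l\ge1}\tau e^{-\lambda l\tau}\ \ge\ V(y_0)-\frac{3\omega}\lambda .\qquad∎
$$

The control player needs a strategy that tolerates measurement errors and interruptions. Let $k:\mathbb R^n\to U$, and let $y$ be a trajectory of $F$ on $[0,t]$, under any disturbance.

An interval $[s,s+\ell]$ is *regular* if $u\equiv k(\hat x)$ on it, for some $\hat x$ with $|\hat x-y(s)|\le\ell^2$. The trajectory is *$(k,\beta)$-guided* if finitely many non-overlapping regular intervals, each of length at most $\beta$, cover $[0,t]$ except for a set of measure at most $\beta$.

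**Lemma 3 (Evasion).** Let $E$ be open and nonempty, and let $\delta>0$. There are $k$ and $\beta\in(0,1]$ such that every $(k,\beta)$-guided trajectory on $[0,t]$, with $t\le H$ and $y(t)\in E$, satisfies

$$
T[F,E_\delta](y(0))\le\max\{0,\ t-\delta/(4M)\}.
$$

*Proof.* If $t\le\delta/(2M)$, then $y(0)\in E_\delta$ and the capture time is zero. Otherwise, put $t'=t-\delta/(2M)$. Use

$$
h=\min\big\{1,\max\{0,\,2-2\operatorname{dist}(\cdot,E)/\delta\}\big\},\qquad \lambda=(4M\log2)/\delta .
$$

Then $\{h>0\}=E_\delta$ and $V(y(t'))=h(y(t'))=1$.

Let $\omega>0$ and $W=W^\flat$. Choose $\sigma$ so that $V-W\le\omega$ and $L|x-x'|^2/\sigma\le\omega$. The supersolution property in (4), together with $V(x')\le W(x)$, gives a control $k(x)$ with

$$
\max_d\,p\cdot F(x,k(x),d)\le\lambda W(x)+\omega .
$$

On a regular interval,

$$
y(s+\ell)-\hat x=\int_s^{s+\ell}F(\hat x,k(\hat x),d(r))\,dr+O(\ell^2).
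$$

Applying (7) at $\hat x$ yields

$$
W(y(s+\ell))\le e^{\lambda\ell}W(y(s))+\omega\ell+c\ell^2,
$$

where $c$ does not depend on the trajectory or on $\beta$.

Outside the regular intervals, $e^{-\lambda s}W(y(s))$ increases at a rate of at most $M\operatorname{Lip}(W)$. The regular intervals contained in $[0,t']$ leave at most $2\beta$ of it uncovered. Hence

$$
V(y(0))\ge W(y(0))\ge e^{-\lambda t'}(1-\omega)-H(\omega+c\beta)-2\beta M\operatorname{Lip}(W).
$$

Choose first $\omega$ and then $\beta$ so small that the right side is at least $e^{-\lambda t'}/2$ for all $t'\le H$. By Lemma 1, the capture time is at most $t'+(\log2)/\lambda=t-\delta/(4M)$. ∎

### 7.2 Proof of Theorem 1

Apply Lemma 2 with $F=-f$, $h=\rho$ and $\lambda=\gamma$. List all pairs $(t,d)$ where $t=i\tau$, $i\le N$, and $d$ is a signal on $[0,t]$ that is constant on each sampling interval, with values in the range of $j$. This list is finite and independent of the controller.

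Fix a controller and a state $q=(x,z)$. Integrate the closed loop backward from $q$, choosing the disturbance on each step by the rule $j$. The plant component $y$ satisfies the hypothesis of Lemma 2. So for some $t=i\tau$,

$$
e^{-\gamma t}\rho(y(t))\ge V_\gamma(x)-\varepsilon .
$$

Reverse in time the disturbance used on $[0,t]$. This gives a listed pair $(t,d)$ for which $(\Phi^d_t)^{-1}q$ has plant component $y(t)$. By (5), $\rho^d_t(q)\ge e^{-\gamma t}\rho(y(t))$, unless $q$ lies in one of finitely many null sets. ∎

### 7.3 Proof of Theorem 2(a)

Choose $x^*$ and $a^\pm$ with

$$
T^-(x^*)<a^-\le a,\qquad T^+(x^*)<a^+,\qquad a^-+a^+\le H .
$$

Let $h^-=\rho$, and let $h^+\ge0$ be bounded and Lipschitz with $\{h^+>0\}=O$. By Lemma 1 and continuity, there are $\lambda$ and a ball $B$ around $x^*$ on which

$$
V[\pm f,h^\pm,\lambda]>2\varepsilon^\pm,\qquad\text{where }\varepsilon^\pm=\|h^\pm\|e^{-\lambda a^\pm}.
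$$

Apply Lemma 2 to each game, with tolerance $\varepsilon^\pm$. From any point of $B$, the resulting rule forces $e^{-\lambda s}h^\pm(y(s))>\varepsilon^\pm$ at a sampling time $s$. This implies $s<a^\pm$ and $h^\pm(y(s))>\varepsilon^\pm$.

Fix a controller and $q\in B\times Z$. Run the closed loop backward from $q$ with the first rule, and forward from $q$ with the second. Joining the two pieces gives a time $t<a^-$ and a signal $d$ whose trajectory

- starts in $\{\rho>\varepsilon^-\}$,
- passes through $q$ at time $t$, and
- enters $O$ before time $H$.

Extend $d$ by a fixed constant afterward. Then $(t,d)$ belongs to a list of $J$ pairs, where $J$ depends on neither the controller nor $\gamma$.

For each listed pair, the states $q\in B\times Z$ with these three properties form an open set. These sets cover $B\times Z$, so one of them has measure at least $|B|/J$. On that set, (5) gives $\rho^d_t\ge\varepsilon^-e^{-\gamma a}$ almost everywhere. The risk is therefore at least $\varepsilon^-|B|e^{-\gamma a}/J$. ∎

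### 7.4 Proof of Theorem 2(b)

**Step 1: Parameters.** Apply Lemma 3 to $(-f,C)$ and to $(f,O)$. This gives maps $k^-$ and $k^+$, and a common $\beta$. Choose $\varepsilon\in(0,1/2)$ and $0<\ell<\tau$ such that

$$
3\tau+H(1-\ell/\tau)\le\beta,\qquad \ell>(1-\varepsilon)\tau,\qquad (1-\varepsilon)^2(\theta_\delta-\tau)\ge a. \tag{8}
$$

The clock $\varphi$ lives on $\mathbb R/\tau\mathbb Z$. A passage through $[0,\ell]$ is a *holding window*, and a passage through $[\ell,\tau]$ is a *sampling window*.

Choose smooth functions $b_1,b_2$ of the clock with values in $[0,1]$. Let $b_1$ be positive exactly on $(\ell,\tau)$. Let $b_2$ be supported in $[0,\ell]$, with $\int b_2\ge(1-\varepsilon)\tau$.

All plant trajectories from $C$ stay in a fixed ball $B$ during $[0,H]$. Define

$$
e(x)=\frac{(x,A)}{\sqrt{|x|^2+A^2}}\in S^n,\qquad e_0=e(0).
$$

Take $A\ge1$ so large that $|e(x)-e_0|\le\varepsilon/2$ on $B$. The map $e$ is $1$-Lipschitz.

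Write $\zeta=(\zeta',w)\in S^n$, with height $w=e_0\cdot\zeta$. The decoder $\zeta\mapsto A\zeta'/w$ sends both $e(x)$ and $-e(x)$ to $x$. It is Lipschitz on $\{|w|\ge1/2\}$. Let $\hat x(\zeta)$ be its value rounded to a cubic grid, with rounding error at most $\ell^2/2$. None of these choices depends on $\gamma$.

**Step 2: The controller.** Put $\Gamma=\gamma/n-L$ and $Y(v,\zeta)=(v\cdot\zeta)\zeta-v$. The internal dynamics are

$$
\dot\varphi=1,\qquad \dot\zeta=\Gamma b_1(\varphi)\,Y(e(x),\zeta)+\Gamma b_2(\varphi)\,Y(e_0,\zeta). \tag{9}
$$

During a holding window, (9) does not involve $x$. The values $\zeta^0$ and $\zeta^1$ of the register at the start and end of the window are therefore smooth functions of the current $(\zeta,\varphi)$. They are constant during the window, $\zeta^0\mapsto\zeta^1$ is a diffeomorphism, and $w(\zeta^1)\le w(\zeta^0)$.

Fix $u_0\in U$ and define

$$
\kappa_0(\zeta^0)=
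\begin{cases}
k^+(\hat x(\zeta^0)) & \text{if } w(\zeta^0)\le-1/2,\\
k^-(\hat x(\zeta^1)) & \text{if } w(\zeta^1)\ge1/2,\\
u_0 & \text{otherwise.}
\end{cases}
$$

The first two cases exclude each other. The function $\kappa_0$ takes finitely many values and is locally constant off a closed null set $\Sigma\subset S^n$.

Let $\Sigma'$ be an open neighborhood of $\Sigma$, to be chosen last. Let $\chi:S^n\to[0,1]$ be smooth, zero near $\Sigma$, and one off $\Sigma'$. For $\varphi\in[0,\ell]$, set

$$
\kappa(\zeta,\varphi)=\chi(\zeta^0)\kappa_0(\zeta^0)+(1-\chi(\zeta^0))u_0 .
$$

Interpolate linearly in $\varphi$ over $[\ell,\tau]$. Since $U$ is convex, $\kappa$ is a Lipschitz map into $U$.

On $S^n$, the field $Y(v,\cdot)$ is minus the gradient of $v\cdot\zeta$, so its divergence is $n\,v\cdot\zeta$. Since $\kappa$ does not depend on $x$,

$$
\operatorname{div}b=\operatorname{div}_xf+n\Gamma\big(b_1\,e(x)\cdot\zeta+b_2\,w\big). \tag{10}
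$$

Hence $|\operatorname{div}b|\le nL+n\Gamma=\gamma$, whatever $\Sigma'$ is. In particular, the controller belongs to $\mathcal K_\gamma$.

Fix a disturbance signal. All estimates below are uniform in this signal.

**Step 3: The register changes hemisphere at most once.** The field $Y(v,\zeta)$ is linear in $v$, and $|Y(v,\zeta)|\le|v|$. So, on $[0,H]$,

$$
\dot w\le\Gamma(b_1+b_2)\,(w^2-1+\varepsilon/2).
$$

Thus $w$ is nonincreasing while $|w|\le1-\varepsilon/2$. Moreover, $\dot w\le-\Gamma b_2\varepsilon/2$ while $|w|\le1-\varepsilon$. For large $\Gamma$, crossing the latter band takes at most one clock period.

Let $t_*$ be the first time in $[0,H]$ with $w\le1-\varepsilon$, or $t_*=H$ if there is none. Then

$$
w>1-\varepsilon\ \text{ on }[0,t_*),\qquad w\le-1+\varepsilon\ \text{ on }[t_*+\tau,H]. \tag{11}
$$

In particular, $e(x)\cdot\zeta\ge0$ on the first interval and $e(x)\cdot\zeta\le0$ on the second.

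**Step 4: The register is accurate in both directions of time.** Consider a sampling window inside $[t_*+\tau,H]$. Put $\psi=1+e(x)\cdot\zeta=|\zeta+e(x)|^2/2$. Then $\psi\le1$, and (9) gives

$$
\dot\psi\le-\Gamma b_1\psi(2-\psi)+M\le-\Gamma b_1\psi+M .
$$

At the end of the window,

$$
\psi\le\exp\Big(-\Gamma\int_\ell^\tau b_1\Big)+M\int_\ell^\tau\exp\Big(-\Gamma\int_s^\tau b_1\Big)ds .
$$

This tends to zero as $\Gamma\to\infty$, by dominated convergence. So for large $\Gamma$, in the holding window that follows, $\hat x(\zeta^0)$ is within $\ell^2$ of the plant state at the *start* of that window.

Now consider a sampling window inside $[0,t_*]$. The function $\psi=1-e(x)\cdot\zeta$ satisfies the same differential inequality in reversed time. It is therefore small at the start of the sampling window. So for large $\Gamma$, in the holding window that precedes, $\hat x(\zeta^1)$ is within $\ell^2$ of the plant state at the *end* of that window.

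**Step 5: Failure requires a late decision.** Let $\mathcal E$ be the event that some complete holding window in $[0,H]$ has $\zeta^0\in\Sigma'$. Suppose that $\mathcal E$ does not occur, that $x(0)\in C$, and that $x(t_f)\in O$ for some $t_f\le H$. Put $t_1=\min\{t_*,t_f\}$.

The path $s\mapsto x(t_1-s)$, for $0\le s\le t_1$, is a trajectory of $-f$ that ends in $C$. Take any holding window that lies in $[0,t_1]$ together with the next sampling window. By (11) and Step 4, it is a regular interval of this path for $k^-$. Such windows leave at most $2\tau+H(1-\ell/\tau)$ uncovered. By (8), the path is $(k^-,\beta)$-guided.

The path $s\mapsto x(t_1+s)$, for $0\le s\le t_f-t_1$, ends in $O$. Take any holding window that lies in $[t_*+\tau,t_f]$ together with the previous sampling window. It is a regular interval for $k^+$. Such windows leave at most $3\tau+H(1-\ell/\tau)$ uncovered. So this path is $(k^+,\beta)$-guided.

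Lemma 3 now gives

$$
T^-_\delta(x(t_1))\le\max\Big\{0,\,t_1-\frac\delta{4M}\Big\},\qquad
T^+_\delta(x(t_1))\le\max\Big\{0,\,t_f-t_1-\frac\delta{4M}\Big\}.
$$

The sum of the right sides is less than $H$. By the definition of $\theta_\delta$,

$$
\theta_\delta\le T^-_\delta(x(t_1))\le t_* .
$$

We conclude that

$$
\mathbb P(\text{failure})\le\mathbb P(t_*\ge\theta_\delta)+\mathbb P(\mathcal E). \tag{12}
$$

**Step 6: The two probabilities.** If $\theta_\delta=\infty$, the first term in (12) is zero. Otherwise $\theta_\delta<H$. On the event $t_*\ge\theta_\delta$, formulas (8), (10) and (11) give, almost surely,

$$
\int_0^{\theta_\delta}\operatorname{div}b\,dt\ \ge\ -nLH+n\Gamma(1-\varepsilon)^2(\theta_\delta-\tau)\ \ge\ \gamma a-2nLH .
$$

At time $\theta_\delta$, these trajectories lie in $B\times Z$. By (5),

$$
\mathbb P(t_*\ge\theta_\delta)\le\|\rho\|\,|B|\,e^{2nLH}e^{-\gamma a}.
$$

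On the event $\mathcal E$, the state spends a time of at least $\ell$ in

$$
\Lambda=B\times\{(\zeta,\varphi):\varphi\in[0,\ell],\ \zeta^0\in\Sigma'\}.
$$

Since $|\operatorname{div}b|\le\gamma$, the density is at most $\|\rho\|e^{\gamma H}$ during $[0,H]$. Hence

$$
\mathbb P(\mathcal E)\le\frac1\ell\int_0^H\mathbb P(q(t)\in\Lambda)\,dt\le\frac H\ell\,\|\rho\|e^{\gamma H}\mu(\Lambda).
$$

For fixed $\gamma$, $\mu(\Lambda)\to0$ as $\Sigma'$ shrinks to the closed null set $\Sigma$. The thresholds on $\Gamma$ in Steps 3 and 4 do not depend on $\Sigma'$. Taking the supremum over disturbances in (12), and then the infimum over $\Sigma'$, proves both claims. ∎

### 7.5 Proof of Theorem 3

**Step 1: A reference arc.** Choose $a<a_1<T^-_\delta(x^*)$. By Definition 1, some trajectory $y$ of $-f$ from $x^*$ avoids the compact set $\{\operatorname{dist}(\cdot,C)\le\delta/2\}$ during $[0,a_1]$. After approximating its control $u$ in $L^1$, we may assume that $u$ is smooth with values in the interior of $U$.

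The arc $y$ is injective and has nonzero velocity. Otherwise, repeating a loop or resting at a point would avoid $C$ forever, contrary to $T^-(x^*)<\infty$.

Hence there is a smooth feedback $k_0$ with $k_0(y(s))=u(s)$. We take it constant outside a compact set, with values in a compact subset of the interior of $U$. The arc is an orbit segment of $F_0=-(f_0+gk_0)$. It has a flow-box neighborhood with coordinates $(s,\eta)\in\mathbb R\times\mathbb R^{n-1}$, in which $F_0=\partial_s$ and the arc lies in $\{\eta=0\}$.

By Condition 2, the matrix $D\eta\,g$ is nonzero at $y(s)$ for almost every $s$. By Fubini's theorem, some linear function $\psi$ of $\eta$ therefore satisfies $g^\top\nabla\psi\ne0$ at $y(s)$ for almost every $s$.

Choose a smooth cutoff $\chi$ with values in $[0,1]$, compactly supported in the part of the flow box where $g^\top\nabla\psi\neq0$, such that

$$
\int_0^{a_1}\chi(y(s))\,ds>a_2>a
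$$

for some $a_2$.

**Step 2: The feedback.** Let $\operatorname{sat}_\nu$ denote clipping to $[-\nu,\nu]$. Define

$$
\kappa=k_0+\chi\,\frac{g^\top\nabla\psi}{|g^\top\nabla\psi|^2}\,\operatorname{sat}_\nu(\Gamma\psi).
$$

The correction is $O(\nu)$, uniformly in $\Gamma>0$. By Gronwall's inequality for $F_0$, we can fix $\nu$ so that $\kappa$ takes values in $U$ and the following holds for all small $r$ and all $\Gamma$. During $[0,a_1]$, every backward closed-loop trajectory from $B_{2r}(x^*)$ stays in the flow box, avoids $C$, and has $\int\chi\,ds\ge a_2$.

Fix such an $r\le M$ with $|\psi|\le\nu(a_2-a)$ on $B_{2r}(x^*)$.

Almost everywhere, the closed-loop divergence differs from $\Gamma\chi\mathbf 1_{\{|\Gamma\psi|<\nu\}}$ by at most a constant $c_1$ independent of $\Gamma$. Take $\Gamma=\gamma-c_1$. Then $\kappa\in\mathcal K_\gamma$, its Lipschitz constant is $O(\gamma)$, and the divergence is at least $-c_1$.

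**Step 3: The risk.** Along the backward trajectories above,

$$
\frac{d\psi}{ds}=-\chi\operatorname{sat}_\nu(\Gamma\psi).
$$

So $|\psi|$ is nonincreasing, and it decreases at rate $\nu\chi$ while $|\Gamma\psi|\ge\nu$. Those times contribute at most $a_2-a$ to $\int\chi\,ds$. Therefore

$$
\int_0^{a_1}\chi\,\mathbf 1_{\{|\Gamma\psi|<\nu\}}\,ds\ge a .
$$

By (5), the density on $B_{2r}(x^*)$ vanishes for $t\le a_1$. For $a_1<t\le H+1$, it is at most $\|\rho\|e^{c_1(H+1)-\Gamma a}$.

A trajectory that enters $B_r(x^*)$ by time $H$ remains in $B_{2r}(x^*)$ for a further time of at least $r/M$, and $r/M\le1$. The risk is thus at most

$$
\frac Mr\int_0^{H+1}\mathbb P\big(x(t)\in B_{2r}(x^*)\big)\,dt\le ce^{-\gamma a}.\qquad∎
$$
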